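# Exact Latin Squares for Distributional Information Embedding: Zero-Error Watermarking at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically optimal multi-bit watermark of He, Liu, Wang, Mao and Bu decodes with a Latin square indexed by typical texts and typical keys. We ask whether this square can be made exact, with no sequences discarded and no loss of rate. On finite blocks, exactness forces uniform distributions. We show that on two-sided sequences it is always possible: any three memoryless sources of equal entropy have a stationary coupling in which any two are independent and determine the third. This gives a distortion-free, perfectly secret, zero-error watermark whose message and key rates both equal the entropy of the text. Each symbol is read from a finite random window. For every $\theta<1/2$ the window can be given a finite moment of order $\theta$, while order $1/2$ is impossible unless all three sources are uniform. The construction extends to $r$ sources, any $k$ of which are independent and determine the rest.

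## I. Introduction

A multi-bit watermark lets a language model place a message in its output without changing the output distribution. He et al. [1] model this task as *distributional information embedding*. The text $X$ and a key $\zeta$ are each independent of the message $M$, but together they reveal it. For i.i.d. tokens with law $Q$, the best rate is $H(Q)$. Their scheme takes a key of the same entropy as the text and places a Latin square on the two typical sets.

That square is only approximate, and the approximation matters at full rate. With $m$ messages, $T$ tokens and false-alarm level $\alpha$, the optimal block error is $\sum_{x^T}(Q^T(x^T)-\alpha/m)_+$ [1]–[3]. If $Q$ is not uniform and $\log m=TH(Q)+O(1)$, this tends to $1/2$ by the central limit theorem. The rate condition of [1, Theorem 3] must therefore be read with a back-off. Is there nevertheless an *exact* Latin square behind the approximate ones? For example, do three sequences of equally biased coins admit a shift-invariant one-time pad?

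Zero-error embedding has been obtained under other relaxations. Variable-length steganography [4] uses a known starting point and gives up the alignment of message and text. Li, Chen and Asoodeh [5] use fixed lengths but constrain only the single-token marginals.

The closest work is in ergodic theory. Janvresse and de la Rue [6] study three pairwise independent copies of a process, one of which is a bounded-window function of the other two. Their Lemma 2.3 forces an i.i.d. process with this property to be uniform, and they close by asking about measurable functions. Some measurable examples come from the relation $x+y+z=0$ on a compact abelian group with an ergodic automorphism. By Lind [7], these reach only countably many entropies, unless Lehmer's conjectured gap for Mahler measures fails.

For *two* i.i.d. sources of equal entropy, Keane and Smorodinsky [8] constructed isomorphisms with finite windows. Harvey and Peres [9] found an obstruction at moment $1/2$, and Gabor [10] attained all smaller moments. Such isomorphisms transport a Latin square between sources of a given entropy, but do not supply one at that entropy.

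Our contributions are as follows.

- **Exact Latin squares at every entropy.** Equality of entropies is the only condition for a stationary Latin square on three i.i.d. sources. The same holds for $k$-out-of-$r$ systems. This also determines the zero-error rate region, boundary included, for arbitrary ergodic texts and keys.
- **The cost in window length.** Unless the three sources are uniform, the critical moment of the decoding window is exactly $1/2$. From $T$ consecutive tokens, our decoder makes no errors and leaves $O(T^{1/2+\epsilon})$ erasures on average. Every exact stationary scheme leaves $\Omega(\sqrt T)$.

## II. Problem Formulation

Alphabets are finite, single-letter laws have full support, and logarithms are binary. We write $H(P)$ and $V(P)$ for the mean and variance of $-\log P(Y)$ when $Y\sim P$. Processes are indexed by $\mathbb Z$, and $Y_I$ is the restriction of $Y$ to an interval $I$.

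*a) Stationary embedding.* The message is now a process with one symbol per token.

**Definition 1 (Exact Watermark).** An *exact watermark* is a jointly stationary triple $(M,\zeta,X)$ with prescribed marginal process laws such that:

- $M$ is independent of $X$, and $M$ is independent of $\zeta$;
- $M$ is almost surely a function of $(X,\zeta)$.

The encoder samples $X$ from its conditional law given $(M,\zeta)$. The first condition is the secrecy assumption of [1]. Since the law of $X$ is prescribed, it also makes the scheme distortion-free.

**Definition 2 (Latin System).** Let $2\le k<r$. Jointly stationary processes $Y^1,\dots,Y^r$ form a *$(k,r)$-Latin system* if any $k$ of them are independent and all $r$ are almost surely functions of those $k$. A $(2,3)$-Latin system is a *stationary Latin square*.

A stationary Latin square is an exact watermark with a deterministic encoder, in which the key can also be recovered from the message and the text.

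**Example 1 (Finite blocks).** Suppose finite random variables $M,\zeta,X$ are pairwise independent and any two determine the third. Each triple $(m,z,x)$ in the support has probability
$$P_M(m)P_\zeta(z)=P_M(m)P_X(x)=P_\zeta(z)P_X(x).$$
Hence $P_M(m)=P_\zeta(z)=P_X(x)$. Every pair $(m,z)$ occurs, so all three laws are uniform. Thus no block length gives an exact square for a non-uniform i.i.d. source.

*b) Decoding windows.* For finite random variables $F$ and $G$, we say that *$F$ is determined by $G$* on the event that the conditional law of $F$, given the observed value of $G$, is a point mass. Up to null sets, this relation is transitive and is preserved when $G$ is enlarged. Define
$$L=\min\{n\ge0: M_0\text{ is determined by }(X,\zeta)_{[-n,n]}\},$$
$$E_T=\#\{t\in[1,T]: M_t\text{ is not determined by }(X,\zeta)_{[1,T]}\}.$$
We call $L$ the *decoding window*. The count $E_T$ is the number of erasures left by the best error-free decoder on an excerpt of length $T$.

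## III. Stationary Results with IID Tokens

### A. Converse Result

**Lemma 1 (Limits on Rate and Window).** An exact watermark with i.i.d. marginals $P_M,P_\zeta,Q$ satisfies $H(P_M)\le\min\{H(Q),H(P_\zeta)\}$. If $H(P_M)=H(Q)>0$ and $\mathcal M$ is the message alphabet, then
$$\liminf_{T\to\infty}\frac{\mathbb E E_T}{\sqrt T}\ \ge\ \frac1{\log|\mathcal M|}\sqrt{\frac{V(P_M)+V(Q)}{2\pi}}. \tag{1}$$
In this case $\mathbb E\sqrt L=\infty$ unless $P_M$ and $Q$ are both uniform. The same statements hold with $P_\zeta$ in place of $Q$.

The proof, in Appendix A, adapts the fluctuation argument of Harvey and Peres [9]. Their obstruction vanishes when two variances are equal. Here secrecy makes the variances *add*, so the obstruction remains even when all three laws coincide.

### B. Achievability Result

Our basic tool converts one source into another through a stack. It is an infinite-precision form of asymmetric numeral systems [11], which pushes under one law and pops under another, as in bits-back coding [12]. It is also related to the one-sided codes of Meshalkin [13] and del Junco [14].

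For a law $P$ on an ordered alphabet, put
$$\pi^P_a(u)=\sum_{a'<a}P(a')+P(a)u,\qquad u\in[0,1).$$

**Definition 3 (Stack Coder).** Fix a law $\mu$ of side letters $c$ and, for each $c$, laws $P_c,Q_c$ on ordered alphabets. In state $u$, on input $(c,a)$, the coder outputs $b$ and moves to state $u'$, where
$$\pi_a^{P_c}(u)=\pi_b^{Q_c}(u'). \tag{2}$$
The *slope* of this step is $P_c(a)/Q_c(b)$. Slopes multiply over consecutive steps.

For each $c$, equation (2) is a bijection that carries $P_c\otimes\mathrm{Unif}$ to $Q_c\otimes\mathrm{Unif}$. There is therefore a stationary version $(C_t,A_t,B_t,U_t)$, with uniform states and i.i.d. inputs of law $\mu(c)P_c(a)$, each independent of the past.

By induction, $(U_0,(C,A)_{[1,n]})\mapsto((C,B)_{[1,n]},U_n)$ carries one product law to the other. Hence $(C_t,B_t)$ is i.i.d., and reversing time gives the stack coder with $P_c$ and $Q_c$ exchanged.

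We use two conditions, where $0<\eta<1/2$.

- **(A)** The variables $-\log P_C(A)$ and $-\log Q_C(B)$ have equal means and different variances.
- **(B)** For some side letter $c^*$, some first or last output letter $b^*$ of $Q_{c^*}$, and constants $K<\infty$ and $0<\rho<1$, any $n$ consecutive steps with side letter $c^*$ and output $b^*$ have slope at most $K\rho^n$. Moreover, $\kappa:=\mu(c^*)Q_{c^*}(b^*)>\rho^{2\eta}$.

**Lemma 2 (Window of a Stack Coder).** Under (A) and (B), uniformly in $\ell,n\ge1$,
$$\Pr\big(B_{[1,\ell]}\text{ is not determined by }(C,A)_{[1-n,\ell]}\big)=O\big(n^\eta\sqrt{\ell/n}\big). \tag{3}$$

The proof is in Appendix B. In particular, the output is a function of the input alone, so no initial state has to be shared. We need the side letters and the dependence on $\ell$ in order to connect several coders.

**Theorem 3 (Latin Systems at Every Entropy).** Let $2\le k<r$, let $P_1,\dots,P_r$ have a common entropy $h>0$, and let $0<\epsilon<1/2$. There is a $(k,r)$-Latin system $Y=(Y^1,\dots,Y^r)$, with $Y^i$ i.i.d. of law $P_i$, such that for every $k$-set $S\subset[r]$, uniformly in $\ell,n\ge1$,
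$$\Pr\big(Y_{[1,\ell]}\text{ is not determined by }(Y^i_{[1-n,\ell+n]})_{i\in S}\big)=O\big(n^\epsilon\sqrt{\ell/n}\big). \tag{4}$$

Equal entropies are necessary, because the entropies of any $k$ sources must sum to the entropy rate of $Y$.

For $(k,r)=(2,3)$, Lemma 1 and Theorem 3 give a dichotomy. If all three laws are uniform, modular addition gives $L=0$. Otherwise every exact watermark has $\mathbb EL^{1/2}=\infty$, while for each $\theta<1/2$ some stationary Latin square has $\mathbb EL^\theta<\infty$.

The proof is in Appendix C, and its idea is as follows. We would like to convert the sources into uniform field elements and apply a Reed–Solomon code, as in threshold secret sharing [15]. The sources must deliver these elements at common times, so they need a clock. A clock contained in every source would destroy independence. A clock contained in one source would be unavailable to the sets $S$ that omit it.

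We resolve this by splitting each source $Y^i$ into $r$ layers $Z^{i,1},\dots,Z^{i,r}$. Layer $j$ takes its clock from the diagonal entry $Z^{j+1,j+1}$, with indices modulo $r$. Every set $S$ holds a diagonal entry, so it can complete one layer. That layer reveals another clock, and decoding continues around the cycle.

**Remark 1 (Several keys).** Regard the $r$ sources as a message, a text and $r-2$ keys. The text and any $k-1$ keys reveal the message, while the text and any $k-2$ keys are independent of it. For $k=2$ this is a stationary analogue of $r-2$ mutually orthogonal Latin squares. Here $r$ is unrestricted even on binary alphabets.

The existence result extends beyond memoryless texts and keys.

**Corollary 4 (Zero-Error Rate Region).** Let the text and key be stationary ergodic processes with entropy rates $h_X$ and $h_\zeta$. Let the message be i.i.d. with $H(P_M)>0$. An exact watermark exists if and only if $H(P_M)\le\min\{h_X,h_\zeta\}$.

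The proof is in Appendix D.

## IV. Finite-Length Analysis

Suppose the decoder sees $T$ consecutive tokens and the aligned key symbols. By stationarity it needs no block boundaries and no earlier text, so we label the excerpt $[1,T]$.

In a Latin square, text and key are independent, so detection requires some redundancy in the message. For $\alpha\in(0,1)$, put
$$\ell=\left\lceil\frac{\log\alpha}{\log\max_aP_M(a)}\right\rceil.$$
Reserve the $\ell$ central message symbols as a random *tag*, shared with the detector as additional key. The other symbols form the payload. The detector accepts if it decodes the tag positions without erasure and they match the tag. As in [1], unwatermarked text has an arbitrary law and is independent of all side information.

**Theorem 5 (Finite Excerpts at Full Rate).** Let $H(P_M)=H(P_\zeta)=H(Q)>0$, and use the Latin square of Theorem 3.

1. For every payload, the excerpt has law exactly $Q^T$. The side information is independent of the payload.
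2. No message symbol is decoded incorrectly, and $\mathbb EE_T=O(T^{1/2+\epsilon})$. If any of the three laws is non-uniform, every exact watermark has $\mathbb EE_T=\Omega(\sqrt T)$.
3. For $T\ge3\ell$, the worst-case false-alarm probability is at most $\alpha$. The miss probability, averaged over messages, is $O(T^\epsilon\sqrt{\ell/T})$, uniformly in $\alpha$.

The proof is in Appendix D. The fluctuations that make an optimal full-rate block code fail half the time thus cost only a vanishing fraction of erased symbols.

## V. Discussion and Future Works

The typical-set Latin square of [1] has an exact stationary counterpart for every memoryless source. The arithmetic restrictions that hold for bounded windows [6] disappear once the window is allowed an infinite moment of order $1/2$.

A stationary finite-context language model with positive next-token probabilities is a mixing Markov source. Such a source is isomorphic, with almost surely finite windows in both directions, to an i.i.d. source of the same entropy [16]. It therefore also admits Latin systems with finite windows, although we do not prove (4) for it.

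Our scheme depends on $\epsilon$, and we leave open whether the tail $O(n^{-1/2})$ is attainable. The scheme also uses exact real arithmetic, its encoder looks ahead, and it offers no protection against edits inside an excerpt. Removing these limitations would be necessary for practical use.

## References

[1] H. He, Y. Liu, Z. Wang, Y. Mao, and Y. Bu, "Distributional information embedding: A framework for multi-bit watermarking," arXiv:2501.16558.

[2] Y.-S. Huang, C. Tian, and K. Narayanan, "Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints," arXiv:2604.08759.

[3] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu, "Fundamental trade-offs in multi-bit watermarking of stochastic processes," arXiv:2605.08826.

[4] B. Ryabko and D. Ryabko, "Constructing perfect steganographic systems," arXiv:0809.1593.

[5] C. T. Li, J. Chen, and S. Asoodeh, "Lossless source coding with marginal distribution constraint," arXiv:2611.07156.

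[6] É. Janvresse and T. de la Rue, "A class of pairwise-independent joinings," arXiv:0704.3358.

[7] D. Lind, "The structure of skew products with ergodic group automorphisms," *Israel J. Math.*, vol. 28, 1977.

[8] M. Keane and M. Smorodinsky, "Bernoulli schemes of the same entropy are finitarily isomorphic," *Ann. of Math.*, vol. 109, 1979.

[9] N. Harvey and Y. Peres, "An invariant of finitary codes with finite expected square root coding length," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

[10] U. Gabor, "Moment-optimal finitary isomorphism for i.i.d. processes of equal entropy," preprint, as reported in arXiv:2509.06018.

[11] J. Duda, "Asymmetric numeral systems," arXiv:0902.0271.

[12] J. Townsend, T. Bird, and D. Barber, "Practical lossless compression with latent variables using bits back coding," *ICLR*, 2019.

[13] L. D. Meshalkin, "A case of isomorphism of Bernoulli schemes," *Dokl. Akad. Nauk SSSR*, vol. 128, 1959.

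[14] A. del Junco, "Finitary codes between one-sided Bernoulli shifts," *Ergodic Theory Dynam. Systems*, vol. 1, 1981.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[16] M. Keane and M. Smorodinsky, "Finitary isomorphisms of irreducible Markov shifts," *Israel J. Math.*, vol. 34, 1979.

[17] Ya. G. Sinai, "On a weak isomorphism of transformations with invariant measure," *Mat. Sb.*, vol. 63, 1964.

## Appendix

### A. Proof of Lemma 1

Write $\bar h$ for entropy rate, which does not increase under stationary coding. Then
$$\bar h(M)+\bar h(\zeta)=\bar h(M,\zeta)\le\bar h(X,\zeta)\le\bar h(X)+\bar h(\zeta).$$
Definition 1 is symmetric in $X$ and $\zeta$. This proves both rate bounds, and it suffices to prove the remaining claims for $Q$.

Put
$$\Delta_T=\sum_{t=1}^T\log\frac{Q(X_t)}{P_M(M_t)}.$$
Given blocks $(x^T,z^T)$, at most $|\mathcal M|^{E_T}$ message blocks are possible. Independence of $M$ and $\zeta$ gives $\Pr(m^T,x^T,z^T)\le P_M^T(m^T)P_\zeta^T(z^T)$. Hence
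$$\mathbb E\,2^{\Delta_T-E_T\log|\mathcal M|}\le\sum_{x^T,z^T}Q^T(x^T)P_\zeta^T(z^T)=1.$$
Since $y_+\le\log(1+2^y)$, Jensen's inequality yields
$$\mathbb E(\Delta_T)_+\le1+\log|\mathcal M|\cdot\mathbb EE_T.$$

The processes $M$ and $X$ are independent. Thus $\Delta_T$ is a sum of centered i.i.d. variables of variance $V(P_M)+V(Q)$. The central limit theorem and uniform integrability give (1).

Finally, by stationarity,
$$\mathbb EE_T\le2\sum_{j=0}^{T-1}\Pr(L>j)=2\,\mathbb E\min(L,T). \tag{5}$$
If $\mathbb E\sqrt L<\infty$, the right side is $o(\sqrt T)$ by dominated convergence. Both variances in (1) must then vanish. ∎

### B. Proof of Lemma 2

Fix an input word $w$. The initial states that produce a given output word form a half-open interval, which we call a *cell* of $w$. The coder maps each cell increasingly and affinely onto an interval of final states.

Call $w$ *resolving* if its only cell is $[0,1)$, and let $J(w)$ be the image of that cell. A resolving word determines its output, and its slope is $|J(w)|\le1$. Prefixes and concatenations of resolving words are resolving.

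Let $g_n$ be the probability that an input word of length $n$ is resolving. Then $g_0=1$ and $g_n$ is nonincreasing. Put
$$G_n=\sum_{j<n}g_j,\qquad s=1+2\eta.$$

*a) Every interval $I\subset[0,1)$ of length $\delta$ contains $J(w)$ for some resolving word with $\Pr(w)=\Omega(\delta^s)$.*

Reversing all alphabet orders reflects cells and images, up to endpoints. Endpoints are harmless because we may first shrink $I$. So assume that $b^*$ is the first output letter and that $I=[v,v+\delta)$. Write $P=P_{c^*}$ and $q=Q_{c^*}(b^*)$, and let $\mathcal A$ be the alphabet of $P$.

Define the backward step $\tau$ by $\pi^P_a(\tau(y))=qy$, where $a$ is the unique letter that makes this possible. An *$n$-cylinder* is a nonempty set of points with the same first $n$ letters under iteration of $\tau$. By induction, it is an interval that $\tau^n$ maps affinely onto some $[0,y)$. By (B), its length is at most $K\rho^n$.

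Call the cylinder *full* if $y=1$. A full $n$-cylinder equals $J(w)$ for a resolving word with all side letters $c^*$ and all outputs $b^*$. Put $s_0=1+\log\kappa/\log\rho$, so that $1\le s_0<s$. Then
$$\Pr(w)=\kappa^n|J(w)|\ge K^{1-s_0}|J(w)|^{s_0}. \tag{6}$$

Let $a^*$ be the first input letter and put $\sigma=P(a^*)/q$. On input $(c^*,a^*)$, state $0$ outputs $b^*$ and stays at $0$. Condition (B) therefore gives $\sigma<1$, and each $[0,\sigma^i)$ is a full $i$-cylinder.

If $I'$ is an initial segment of an $n$-cylinder, then $\tau^nI'=[0,y)$ for some $y$. Choose $i$ with $\sigma y<\sigma^i\le y$ and pull back $[0,\sigma^i)$. This gives a full cylinder in $I'$ of length at least $\sigma|I'|$.

Now let $I_j$ be the intersection of $I$ with the $j$-cylinder containing $v$. We have $I_0=I$, and $|I_n|\le\delta/2$ for some $n=O(\log(2/\delta))$. Each difference $I_{j-1}\setminus I_j$ is a union of at most $|\mathcal A|$ initial segments of $j$-cylinders. One of these segments has length at least $\delta/(2n|\mathcal A|)$.

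Thus $I$ contains a full cylinder of length $\Omega(\delta/\log(2/\delta))$. Since $s_0<s$, (6) proves the claim.

*b) The probability in (3) is at most $G_\ell/G_n$.*

Call $j\ge0$ a *renewal* if the input on $(-j,0]$ is resolving. Given that $j$ is a renewal, $j+i$ is one exactly when the input on $(-j-i,-j]$ is resolving. These indices therefore form a renewal process.

Let $\nu\le\infty$ be its first positive point. Decomposing by the last renewal below $n$ gives
$$1=\sum_{j<n}g_j\Pr(\nu\ge n-j)\ge G_n\Pr(\nu\ge n).$$
Similarly,
$$\Pr(\text{no renewal in }[\ell,\ell+n])=\sum_{j<\ell}g_j\Pr(\nu>\ell+n-j)\le G_\ell/G_n.$$
A renewal in $[\ell,\ell+n]$ determines $B_{(-\ell,0]}$ from the input on $(-\ell-n,0]$. Stationarity completes this step.

*c) $G_\ell=O(\sqrt\ell)$.*

Put
$$\Gamma_j=\sum_{t=-j+1}^0\log\frac{Q_{C_t}(B_t)}{P_{C_t}(A_t)},$$
so that the slope over $(-j,0]$ is $2^{-\Gamma_j}$. By (A), $\Gamma_j$ is a difference of two centered i.i.d. sums. The sums may depend on each other, but Doob's inequality applies to each separately. Hence $\mathbb E\max_{j\le\ell}\Gamma_j=O(\sqrt\ell)$.

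The sequence $\Gamma_j$ is nondecreasing along renewals. If $j$ is a renewal and the input at time $-j$ is $(c^*,a^*)$, then $j+1$ is a renewal and $\Gamma_{j+1}-\Gamma_j=\log(1/\sigma)$. That input is independent of the event that $j$ is a renewal. Therefore
$$\mu(c^*)P(a^*)\log(1/\sigma)\,G_\ell\le\mathbb E\max_{j\le\ell}\Gamma_j=O(\sqrt\ell).$$

*d) $G_n=\Omega(n^{1/2-\eta})$.*

The two centered sums have different variances. The triangle inequality and the central limit theorem for each sum give
$$\mathbb E(\Gamma_n)_+=\tfrac12\mathbb E|\Gamma_n|=\Omega(\sqrt n).$$

Given $(C,B)_{(-n,0]}$, the state $U_0$ is uniform. The values of $U_0$ consistent with the realized word $A_{(-n,0]}$ form the image of a cell, whose length is at most $\min(1,2^{-\Gamma_n})$. This fact, the chain rule and stationarity give
$$\mathbb E(\Gamma_n)_+\le H\big(A_{(-n,0]}\mid(C,B)_{(-n,0]}\big)\le\sum_{j<n}H\big(A_0\mid C_0,B_0,(C,A,B)_{[1,j]}\big). \tag{7}$$

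Given $(C_0,B_0)$, the letter $A_0$ is a step function of $U_0$. All its jumps lie in a fixed finite set $D\subset(0,1)$. The conditioning in the $j$-th term confines $U_0$ to one cell of the input word on $[1,j]$. If that cell misses $D$, then $A_0$ is determined.

Let $\Lambda_j(x)$ be the length of the cell of this word that contains $x$. The state $U_0$ is uniform and independent of the word, so it falls in that cell with probability $\mathbb E\Lambda_j(x)$. The $j$-th term of (7) is therefore $O(\sum_{x\in D}\mathbb E\Lambda_j(x))$.

If $\Lambda_j(x)\ge2\delta$, the cell contains $(x-\delta,x)$ or $(x,x+\delta)$. Let $I$ be either interval, provided it lies in $[0,1)$, and choose $w$ as in step a). Whenever $I$ lies in one cell of the input word, $w$ followed by that word is resolving. Thus
$$\Pr(w)\Pr(I\text{ lies in one cell})\le g_{|w|+j}\le g_j.$$
It follows that $\Pr(\Lambda_j(x)\ge2\delta)\le\min\{1,O(\delta^{-s}g_j)\}$. Since $s>1$, integration gives $\mathbb E\Lambda_j(x)=O(g_j^{1/s})$.

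By (7) and Hölder's inequality,
$$\Omega(\sqrt n)\le\sum_{j<n}g_j^{1/s}\le n^{1-1/s}G_n^{1/s}.$$
Hence $G_n=\Omega(n^{1-s/2})=\Omega(n^{1/2-\eta})$. Small $n$ are covered by $G_n\ge1$. Steps b)–d) prove (3). ∎

### C. Proof of Theorem 3

*a) Composition of coders.* For jointly stationary processes, write $Y\Rightarrow_\eta Z$ if, uniformly in $\ell,n\ge1$,
$$\Pr\big(Z_{[1,\ell]}\text{ is not determined by }Y_{[1-n,\ell+n]}\big)=O\big(n^\eta\sqrt{\ell/n}\big).$$
This property is preserved by forming finite tuples and letterwise functions on the right.

**Lemma 6 (Composition).** Let $Y,Z,B$ be jointly stationary, with $Z$ i.i.d., and let $\eta,\eta'\ge0$. Suppose that $Y\Rightarrow_\eta Z$, and that $B$ satisfies (3), or its time reversal, with input $Z$ and exponent $\eta'$. Then $Y\Rightarrow_{\eta''}B$ for every $\eta''>\eta+\eta'$.

*Proof.* By symmetry assume (3). We may also assume $\ell\le n$. Choose a power of two $m$ with $n/2<m\ell\le n$, and divide $\mathcal W=[1,m\ell]$ into $m$ blocks of length $\ell$. A dyadic interval of level $j$ consists of $2^j$ blocks. Call it *known* if $Z$ on it is determined by $Y_{\mathcal W}$.

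Suppose $i\ge1$ intervals of the same level separate a dyadic interval from the nearer end of $\mathcal W$. It is then unknown with probability $O(n^\eta/\sqrt i)$. The expected number of unknown intervals of level $j$ is therefore
$$O\big(n^\eta\sqrt{m/2^j}\big). \tag{8}$$
The same bound holds for maximal known intervals of level $j$, since each either equals $\mathcal W$ or has an unknown parent.

For a run $I$ of consecutive blocks, say that a block *fails* if $B$ on it is not determined by $Z$ from the start of $I$ to the end of that block. Let $F(I)$ count the failures. By (3), every run of at most $2^j$ blocks satisfies $\mathbb EF(I)\le f_j$, for a positive integer $f_j=O(n^{\eta'}2^{j/2})$.

The block at which the count reaches a given value is a stopping time for $Z$. Every later failure is also a failure of the run restarted after that block, and the restarted run uses independent symbols. Repeated use of Markov's inequality gives
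$$\Pr(F(I)\ge2if_j)\le2^{-i},\qquad i=1,2,\dots$$
Take $i=2\log(2m)$. There are fewer than $2m$ dyadic intervals. Outside an event of probability at most $1/(2m)$, each one therefore has $F(I)\le4f_j\log(2m)$, where $j$ is its level.

A block on which $B$ is not determined by $Y_{\mathcal W}$ is either unknown or a failure of its maximal known interval. Summing (8) over levels, the expected number of such blocks is
$$O\big(n^{\eta+\eta'}\sqrt m\,\log^2(2m)\big).$$
The $n$-neighborhood of every block contains $\mathcal W$. Divide by $m$, and use stationarity and $n/(2\ell)<m\le n$. ∎

*b) An auxiliary source.* Set $h'=h/r$ and $\eta=\epsilon/(4r+4)$. For a large integer $N$, put $\lambda=h'/N$ and define a law $W$ on $\{0,\dots,N\}$ by
$$W(0)=1-p,\qquad W(1)=\lambda,\qquad W(i)=\frac{p-\lambda}{N-1}\quad(i\ge2).$$
As $N\to\infty$, its entropy tends to $0$ at $p=\lambda$ and to $\infty$ at $p=1/2$. We can thus choose $p\in(\lambda,1/2)$ with $H(W)=h'$.

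The identity $h'=H(1-p,\lambda,p-\lambda)+(p-\lambda)\log(N-1)$ gives $p\sim h'/\log N$. Consequently $\lambda=o(p)$, and every nonzero letter has probability $O(1/N)$. Also $V(W)=O(\log^2N)$, and
$$V(W)\ge(p-\lambda)(\log(N-1)-h')^2\to\infty.$$

We now define two kinds of stack coder. For large $N$, each satisfies (A) and (B) in both directions.

*c) Splitting coders.* The coder $\Phi_i$ has trivial side information, input law $P_i$ and output law $W^{\otimes r}$, with the all-zero output letter placed first. Both entropies equal $h$, and $rV(W)>V(P_i)$ for large $N$. Thus (A) holds.

For (B) in the forward direction, take $b^*$ to be the all-zero letter. Then $\kappa=q:=(1-p)^r\to1$, and we may take $\rho=\max P_i/q\to\max P_i<1$.

In the reverse direction, take the last letter of $P_i$ as the fixed output. Its probability $\kappa\in(0,1)$ does not depend on $N$. A step with this output and all-zero input satisfies $qu=1-\kappa+\kappa u'$, so
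$$1-u'\ge\max\{1-u,\,1-q\}/\kappa.$$
A run of $j$ such steps forces $(1-q)\kappa^{-j}\le1$. Hence, for some $j_*=O(\log\log N)$, any $j_*$ consecutive steps with the fixed output include a nonzero input.

Every nonzero input has probability at most $\xi=O(1/N)$. The slope over $n$ steps is therefore at most $\kappa^{-n}\xi^{\lfloor n/j_*\rfloor}$. Condition (B) holds with $K=1/\xi$ and $\rho=\xi^{1/j_*}/\kappa\to0$.

*d) The clocked coder.* Let $\mathbb F$ be the field with $2^N$ elements. The coder $\Psi$ has side letters $c\in\{0,1\}$ with $\mu(1)=\lambda$. Its input law is $W$, in the natural order, for both side letters. Its output is uniform on $\mathbb F$ when $c=1$, and is the single letter $0$ when $c=0$.

The output information is $NC$. Its mean is $h'$, and its variance is $N^2\lambda(1-\lambda)>V(W)$ for large $N$. Thus (A) holds. For (B), use the following choices with $K=1$.

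| Direction | $c^*$ | Fixed output | $\kappa$ | $\rho$ |
|---|---|---|---|---|
| Forward | $0$ | the only letter | $1-\lambda$ | $1-p$ |
| Reverse | $1$ | the letter $0$ of $W$ | $\lambda(1-p)$ | $2^{-N}/(1-p)$ |

In both rows $\kappa>\rho^{2\eta}$ for large $N$.

Fix $N$ large enough for all these conditions and for $2^N\ge r$. By Lemma 2, applied in both directions, $\Phi_i$ is an almost everywhere invertible map from $P_i^{\mathbb Z}$ to $(W^{\otimes r})^{\mathbb Z}$.

Call an i.i.d. Bernoulli$(\lambda)$ sequence a *clock*, and its ones *ticks*. For almost every clock $c$, we likewise obtain an almost everywhere invertible map $\Psi_c$. It carries $W^{\mathbb Z}$ to independent uniform field elements at the ticks and zeros elsewhere. All these maps commute with the shift, when the clock is shifted too.

*e) Construction.* Fix a Reed–Solomon code of length $r$ and dimension $k$ over $\mathbb F$. Projection onto any $k$ coordinates is a bijection from the code to $\mathbb F^k$. A *$W$-sequence* will mean a process with law $W^{\mathbb Z}$.

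Given a clock $c$ and $k$ sequences, we *complete* them to $r$ sequences as follows. Apply $\Psi_c$ to each, extend the values at each time to a codeword, and apply $\Psi_c^{-1}$ to each coordinate. The projection property gives:

> **(∗)** Suppose the clock is measurable with respect to a $\sigma$-field $\mathcal G$. If some $k$ of the completed sequences are independent $W$-sequences, jointly independent of $\mathcal G$, then so are any $k$ of them.

Start with independent $W$-sequences $Z^{i,j}$ for $i\in[k]$ and $j\in[r]$. Complete the layers in the order $j=r,r-1,\dots,1$, using for layer $j$ the clock
$$c^j_t=\mathbb 1\{Z^{j+1,j+1}_t=1\}\qquad(\text{indices modulo }r).$$

These completions are well defined. For $j\ne1$, the clock is a function of $Z^{1,1}$ and the initial entries of previously completed layers. For $j=1$, it comes from $Z^{2,2}$, which is an initial entry because $k\ge2$. In every case the clock is independent of the initial entries of layer $j$. It has the correct law by induction and (∗).

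It follows that every triple $(c^j,Z^{i,j},\Psi_{c^j}(Z^{i,j}))$ has the law of the clocked coder. Almost surely, the clock and any $k$ entries of a layer recover that whole layer.

*f) Independence.* Call a list $(S_1,\dots,S_r)$ of $k$-sets *free* if the selected entries $Z^{i,j}$, for $i\in S_j$ and $j\in[r]$, are independent $W$-sequences. The list $([k],\dots,[k])$ is free by construction.

Suppose a free list has $j_0\in S_{j_0}$, and let $j\ne j_0$. Starting from $Z^{j_0,j_0}$, we can complete the layers $j_0-1,j_0-2,\dots,j+1$ in cyclic order, with nothing to do if $j+1=j_0$. This expresses $c^j$ through selected entries outside layer $j$.

Apply (∗) with $\mathcal G$ generated by all selected entries outside layer $j$. It shows that the list remains free when $S_j$ is replaced by any $k$-set.

Now fix a $k$-set $S$. Choose $j_1\in S$ and $j_0\in[k]\setminus\{j_1\}$. Starting from the initial list, use $j_0$ to replace every $S_j$ with $j\ne j_0$ by $S$. Then $j_1\in S_{j_1}$, so we may replace $S_{j_0}$ as well. Thus $(S,\dots,S)$ is free.

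Define
$$Y^i=\Phi_i^{-1}(Z^{i,1},\dots,Z^{i,r}).$$
These processes are jointly stationary, $Y^i$ has law $P_i^{\mathbb Z}$, and any $k$ of them are independent.

*g) Decoding.* Given $(Y^i)_{i\in S}$, apply the splitting coders and choose $j_0\in S$. The entry $Z^{j_0,j_0}$ gives the clock of layer $j_0-1$. Complete that layer, continue around the cycle until all $r$ layers are known, and apply the inverse splitting coders.

This uses at most $2r+2$ stack coders in series, together with letterwise operations. By steps e) and f), each coder has its prescribed i.i.d. input. Lemmas 2 and 6 show that each increases the exponent by at most $2\eta$, starting from $0$. The final exponent is at most $2\eta(2r+2)=\epsilon$, which is (4). ∎

### D. Proofs of Corollary 4 and Theorem 5

*Corollary 4.* Necessity is the entropy-rate argument of Appendix A, which did not use the i.i.d. assumption.

For sufficiency we use Sinai's theorem [17]: a stationary ergodic process of entropy rate at least $H(P_M)$ has a shift-commuting measurable map onto $P_M^{\mathbb Z}$. Choose such maps $\phi_X$ and $\phi_\zeta$ for the text and the key. Let $(M,\tilde\zeta,\tilde X)$ be a stationary Latin square with all three laws equal to $P_M$.

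Given this triple, draw $X$ from its conditional law given $\phi_X(X)=\tilde X$. Independently, draw $\zeta$ from its conditional law given $\phi_\zeta(\zeta)=\tilde\zeta$. The resulting triple $(M,\zeta,X)$ is stationary and has the prescribed marginals.

The text depends on the Latin square only through $\tilde X$, so it is independent of $M$. The same argument applies to the key. Finally, $M$ is a function of $(\phi_X(X),\phi_\zeta(\zeta))$. ∎

*Theorem 5.* Part 1 holds because $M$ is i.i.d. and is independent of each of $X$ and $\zeta$.

For part 2, the decoder outputs only determined symbols, so it makes no errors. Taking $\ell=1$ in (4) gives $\Pr(L>n)=O(n^{\epsilon-1/2})$, and (5) gives the upper bound on erasures. The lower bound is Lemma 1.

For part 3, fix any unwatermarked text. The decoded candidate for the tag is a function of this text and $\zeta$, so it is independent of the tag. It matches with probability at most $(\max_aP_M(a))^\ell\le\alpha$.

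For watermarked text, a miss occurs only if some tag position is undetermined. The tag has at least $\lfloor T/3\rfloor$ positions on each side, so (4) bounds this probability by $O(T^\epsilon\sqrt{\ell/T})$. ∎
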